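\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\optreg}{\mathrm{OPT}_{\mathrm{reg}}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}

\title{Online Learning for Sleeping Experts and Bandits with Few Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In the \textsc{Sleeping Experts} problem, an adversary decides in every round which of $N$ actions are available and what each of them costs. The learner is compared with the best fixed ranking, which always plays its first available action. Matching this benchmark efficiently is as hard as learning DNF formulas, so one settles for an approximation ratio. The known ratios are $O(\log K)$ when exactly one of the at most $K$ available actions has loss zero, $O(K^2)$ when exactly two do, and $N$ otherwise.

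We show that ratio $1+\eps$ is achievable in polynomial time for every constant $\eps>0$ and every constant bound on the number of zero-loss actions. This answers a question of Emamjomeh-Zadeh, Wei, Luo and Kempe. The additive term is independent of the horizon under full information, and logarithmic in it under bandit feedback. If local pseudorandom generators of polynomial stretch exist, its degree in $N$ must grow as $\eps\to0$, so an approximation scheme is the best one can expect.

\newpage

\section{Introduction}\label{sec:intro}

A recommender cannot offer a product that is out of stock, and a router cannot use a link that is down. \textsc{Sleeping Experts} models such decisions. In each round the learner is shown a set of \emph{awake} actions, plays one of them and suffers its loss. A fixed action is a poor benchmark here, since it may rarely be awake. Kleinberg, Niculescu-Mizil and Sharma~\cite{KNS10} therefore proposed to compete with the best fixed \emph{order} of the actions.

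Multiplicative weights over all $N!$ orders has no regret, so the difficulty is computational. Kanade and Steinke~\cite{KS14} showed that an efficient no-regret algorithm would learn disjunctions agnostically, and hence would PAC learn DNF formulas. Emamjomeh-Zadeh, Wei, Luo and Kempe~\cite{EWLK21} then asked what multiple of the optimal loss can be guaranteed efficiently. They obtained ratio $N$ in general. They obtained ratios that depend only on the number $K$ of awake actions when every round has exactly one, or exactly two, zero-loss actions. We call such actions \emph{winners}.

They left open whether a ratio polynomial in $K$ is possible for every constant number of winners, and whether one algorithm can handle a number of winners that changes from round to round. Rounds with few winners are natural, since a user typically wants only a handful of the products in stock. We answer both questions, with a ratio that depends on neither $N$ nor $K$ and can be made arbitrarily close to $1$.

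\subsection{Our Results}

We build on the framework that Gergatsouli and Tzamos~\cite{GT22} developed for learning a search order in \textsc{Pandora's Box} and \textsc{Min Sum Set Cover}. They give each scenario its own convex relaxation, learn a fractional solution by online convex optimization, and round it \emph{without knowing the scenario}. We carry this out for sleeping actions as follows.
\begin{enumerate}
\item A fractional solution specifies a random choice from every \emph{small} set of actions.
\item To round it, we draw a small committee of awake actions and play the committee's choice. The committee comes from a lottery under which, whatever the losses are, the winners left outside have little claim to be chosen.
\item The same lottery gives a linear lower bound on the loss of every ranking, which we pass to the online optimizer.
\end{enumerate}

Suppose that every round has at most $z$ winners, and let $\opt$ be the total loss of the best ranking over $T$ rounds. For every $\eps\in(0,1]$, in time $N^{O(z/\eps)}$ per round, we obtain expected total loss
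\begin{itemize}
\item $(1+\eps)\opt+N^{O(z/\eps)}$ with \textbf{full information} (Section~\ref{sec:full}),
\item $(1+\eps)\opt+N^{O(z/\eps)}\log T$ with \textbf{bandit feedback} (Section~\ref{sec:bandit}).
\end{itemize}
The awake sets may have any size. Both bounds extend to real-valued losses, and both hold against every \emph{regular} choice rule, a class that contains the rankings. With full information, ratio $1+\eps$ also extends to choosing $k$ actions or a matroid basis.

Section~\ref{sec:lower} shows that the exponent cannot be removed. Against rankings, it must grow as $\eps\to0$ for any efficient algorithm, under a standard pseudorandomness assumption and even for $z=1$. Against regular rules, the exponent $\Theta(z/\eps)$ in the additive term is optimal unconditionally.

We do not resolve the further question from~\cite{EWLK21} of whether a ratio polynomial in $K$ is achievable with \emph{no} bound on the number of winners.

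\subsection{Comparison with Previous Work}

The closest work is~\cite{EWLK21}. To our knowledge, its ratios are the best known for polynomial-time algorithms.

\begin{center}
\begin{tabular}{lccc}
\toprule
Winners per round & \cite{EWLK21}, full information & \cite{EWLK21}, bandit & This work, both\\
\midrule
Exactly $1$ & $O(\log K)$ & $O(\log K)$ & $1+\eps$\\
Exactly $2$ & $O(K^2)$ & $N$ & $1+\eps$\\
At most $z=O(1)$ & $N$ & $N$ & $1+\eps$\\
\bottomrule
\end{tabular}
\end{center}

Their algorithms for one and two winners also learn preferences within small groups of actions. They run separate learners on these groups and combine the answers, for example through a tournament, and the dependence on $K$ arises in this combination. We keep the local preferences consistent inside one polytope and combine them by a lottery. In exchange for the better ratio, our polynomials in $N$ have higher degree than theirs.

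We depart from~\cite{GT22} in two places.
\begin{itemize}
\item They relax an order to a doubly stochastic matrix, which records where each action sits. Our loss depends on which action comes first within a set, so we relax the choices themselves.
\item Their bandit algorithm occasionally pays to see a whole scenario. A sleeping bandit never sees more than one loss. We therefore make the lower bound linear in the losses, and we charge exploration to the algorithm's own loss.
\end{itemize}

\subsection{Related Work}

Sleeping experts were first studied with a separate guarantee for each action~\cite{FSSW97}. Against rankings, efficient no-regret algorithms exist when either the losses or the awake sets are stochastic~\cite{KNS10,KMB09,NV14}. Hardness for combinatorial actions is shown in~\cite{KLP16}. General reductions from approximate regret to offline approximation cover linear objectives~\cite{KKL09} and robust greedy algorithms~\cite{NGWSB21}.

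Several of our tools come from elsewhere. Regularity is a classical axiom of random choice~\cite{BM60}. Our lottery is a relative-error version of the \emph{stable lotteries} of Cheng, Jiang, Munagala and Wang~\cite{CJMW20}. As in their work, existence follows from the minimax theorem and sampling from the opponent's strategy. The symmetry step is that of the sampling lemma~\cite{GW01}. Our full information analysis follows online gradient descent~\cite{Zin03}, with updates skipped as in the Perceptron. The log-barrier was used for low approximate regret in bandits by Foster et al.~\cite{FLLST16}.

\section{Preliminaries}\label{sec:prelims}

We write $\alg$ for the expected total loss of an algorithm over $T$ rounds. Its \textbf{average $\alpha$-approximate regret} against a benchmark of total loss $\opt$ is $(\alg-\alpha\opt)/T$. The algorithm is \textbf{$\alpha$-approximate no regret} if this is at most $o(1)$. The adversary is oblivious. As is customary, we treat the explicit convex programs in our algorithms as solved exactly, in time polynomial in their size.

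\subsection{Problem Definitions}

A \emph{scenario} is a nonempty awake set $S\subseteq[N]$ with $|S|\le K$, together with losses $\ell\in[0,1]^S$. Here $2\le K\le N$, and $K=N$ is allowed. In round $t$ the learner sees $S_t$, picks $a_t\in S_t$ and pays $\ell_{t,a_t}$. With full information it then sees $\ell_t$. With bandit feedback it sees only $\ell_{t,a_t}$.

\paragraph{Few winners.} We call $g_i=1-\ell_i$ the \emph{gain} of action $i$. Throughout, every scenario satisfies
\[
\sum_{i\in S}g_i\le z
\]
for a known integer $z\ge1$. For binary losses, this says that there are at most $z$ winners.

\paragraph{Two benchmarks.} A \emph{choice rule} $\rho$ assigns a distribution $\rho(\cdot|A)$ on $A$ to every nonempty set $A$ of at most $K$ actions. Its loss in a scenario is $\ell(\rho)=\sum_{i\in S}\ell_i\,\rho(i|S)$. It is \emph{regular} if
\begin{equation}\label{eq:regular}
\rho(i|A)\le\rho(i|A')\qquad\text{whenever } i\in A'\subseteq A .
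\end{equation}
\begin{itemize}
\item \textbf{The ranking benchmark.} A ranking chooses the first element of $A$ in a fixed order of $[N]$. We write $\opt$ for the least total loss of a ranking.
\item \textbf{The regular benchmark.} We write $\optreg$ for the least total loss of a regular rule.
\end{itemize}
An action that is first in $A$ is first in every subset that contains it. Hence rankings are regular, and $\optreg\le\opt$.

\subsection{Relaxations}

Fix $\eps\in(0,1]$ and set
\[
\delta=\eps/7,\qquad b=z+1,\qquad d=b+\lceil b/\delta\rceil .
\]

\subsubsection{Choices on Small Sets}

Let $Y$ be the polytope of families of distributions $y(\cdot|A)$ on $A$, for $1\le|A|\le\min\{K,d+1\}$, that satisfy~\eqref{eq:regular}. It is described by $N^{O(d)}$ linear constraints, and its number of coordinates is
\[
M\le\sum_{j=1}^{d+1}j\binom Nj\le 3N^{d+1}=N^{O(z/\eps)} .
\]
Every regular rule $\rho$ restricts to a point of $Y$, which we also call $\rho$.

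A \emph{committee} is a set $D\subseteq S$ with $1\le|D|\le d$. We relax the loss of scenario $(S,\ell)$ to the convex function
\[
\overline f(y)=\max_{D}\Big(1-\sum_{i\in S}g_i\,y(i|D\cup\{i\})\Big).
\]
Indeed, for a regular rule $\rho$ we have $\rho(i|D\cup\{i\})\ge\rho(i|S)$, and so $\overline f(\rho)\le\ell(\rho)$.

\subsubsection{Rounding Without the Losses}

A \emph{lottery} $\lambda$ is a distribution over committees. For $i\in S$ it defines two linear functions of $y$,
\[
q_i(y)=\sum_{D\ni i}\lambda_D\,y(i|D),\qquad\qquad
e_i(y)=\sum_{D\not\ni i}\lambda_D\,y(i|D\cup\{i\}).
\]
The vector $q(y)$ is the distribution of the committee's choice. The number $e_i(y)$ is the probability that $i$ is left out but would be chosen if it were added. Since $\sum_iq_i(y)=1$, on $Y$ we have
\begin{equation}\label{eq:surrogate}
c(y):=\sum_{i\in S}\ell_i\,q_i(y)-\sum_{i\in S}g_i\,e_i(y)
\;=\;1-\sum_D\lambda_D\sum_{i\in S}g_i\,y(i|D\cup\{i\})\;\le\;\overline f(y).
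\end{equation}

\begin{definition}[Stable lottery]
A lottery is \emph{stable} for $(y,S)$ if every $w\in[0,1]^S$ with $\sum_iw_i\le b$ satisfies
\begin{equation}\label{eq:stable}
\sum_{i\in S}w_i\,e_i(y)\;\le\;\delta\sum_{i\in S}(1-w_i)\,q_i(y).
\end{equation}
\end{definition}

For $w=g$, the right-hand side is $\delta$ times the loss of playing from $q(y)$. The rounding error therefore vanishes together with the loss, as a multiplicative guarantee requires. The next lemma is the core of the paper, and it is proved in Appendix~\ref{apn:rounding}.

\begin{lemma}\label{lem:stable}
For every $y\in Y$ and every awake set $S$, a stable lottery exists and can be found by a linear program of size $N^{O(d)}$.
\end{lemma}

\begin{corollary}[Rounding]\label{cor:rounding}
Let $\lambda$ be stable for $(y,S)$. For any scenario $(S,\ell)$, let $L=\sum_i\ell_iq_i(y)$. Then
\begin{enumerate}
\item[(a)] $\sum_ig_ie_i(y)\le\delta L$, and hence $(1-\delta)L\le c(y)\le\overline f(y)$;
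\item[(b)] $c(\rho)\le\ell(\rho)$ for every regular rule $\rho$;
\item[(c)] $e_i(y)\le\delta L$ for every $i\in S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is~\eqref{eq:stable} with $w=g$. Part (b) follows from $c(\rho)\le\overline f(\rho)\le\ell(\rho)$. For (c), let $w$ be $g$ with coordinate $i$ raised to $1$, so that its sum is at most $z+1=b$. The left side of~\eqref{eq:stable} is then at least $e_i(y)$, and the right side is at most $\delta L$.
\end{proof}

In round $t$, our algorithms hold a point $y_t\in Y$ and compute a stable lottery $\lambda_t$ for $(y_t,S_t)$. We write $q_{t,i}(\cdot)$, $e_{t,i}(\cdot)$ and $c_t(\cdot)$ for the resulting functions. When the argument of $q_{t,i}$ or $e_{t,i}$ is omitted, it is $y_t$. We also write $L_t=\sum_i\ell_{t,i}q_{t,i}$.

\section{Full Information Setting}\label{sec:full}

By Corollary~\ref{cor:rounding}, any no-regret algorithm for the functions $c_t$ gives ratio $1/(1-\delta)$. To make the additive term independent of $T$, we discard unlikely actions and update only when one of the remaining actions has a loss.

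\begin{theorem}\label{thm:full}
With full information, there is an algorithm that runs in time $N^{O(z/\eps)}$ per round and satisfies
\[
\alg\le(1+\eps)\optreg+\frac{25\,zKM}{\eps^2}.
\]
\end{theorem}

The second expression in~\eqref{eq:surrogate} reads $c_t(y)=1+\langle\nabla_t,y\rangle$, where
\[
\nabla_t=-\sum_D\lambda_{t,D}\sum_{i\in S_t}g_{t,i}\,\mathbf 1_{(i|D\cup\{i\})}
\]
and $\mathbf 1_{(i|A)}$ is the unit vector of the coordinate $y(i|A)$. Algorithm~\ref{algo:full} handles binary losses, and the proof reduces general losses to this case.

\medskip
\begin{algorithm}[H]
\caption{Full information, binary losses}\label{algo:full}
Pick any $y_1\in Y$ and set $\eta=2\delta^2/(zK)$\;
\For{each round $t$}{
Observe $S_t$ and compute a stable lottery for $(y_t,S_t)$\;
Let $R_t=\{i\in S_t: q_{t,i}\ge\delta/K\}$, and play $i\in R_t$ with probability proportional to $q_{t,i}$\;
\eIf{some action of $R_t$ has loss $1$}{
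$y_{t+1}\leftarrow$ the Euclidean projection of $y_t-\eta\nabla_t$ onto $Y$\;}{
$y_{t+1}\leftarrow y_t$\;}
}
\end{algorithm}
\medskip

\begin{lemma}\label{lem:gradient}
If $y_{t+1}$ is the projection of $y_t-\eta\nabla_t$ onto $Y$, then for every $\rho\in Y$,
\[
c_t(y_t)-c_t(\rho)\le\frac{\|y_t-\rho\|_2^2-\|y_{t+1}-\rho\|_2^2}{2\eta}+\frac{\eta z}{2}.
\]
\end{lemma}

\begin{proof}
For a fixed $D$, the inner sum in $\nabla_t$ uses distinct coordinates, so its squared norm is $\sum_ig_{t,i}^2\le z$. By convexity, $\|\nabla_t\|_2^2\le z$. Projection does not increase the distance to $\rho$, so
$\|y_{t+1}-\rho\|_2^2\le\|y_t-\rho\|_2^2-2\eta\langle\nabla_t,y_t-\rho\rangle+\eta^2z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Suppose first that the losses are binary, and fix a regular rule $\rho$. Let $\mathcal U$ be the set of rounds in which the algorithm takes a gradient step. In all other rounds its loss is zero. The actions outside $R_t$ have total probability at most $\delta$ under $q_t$. Hence the expected loss in a round $t\in\mathcal U$ is at most $L_t/(1-\delta)$.

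In such a round some action of $R_t$ has loss $1$, so $L_t\ge\delta/K$. Therefore $\eta z/2=\delta^2/K\le\delta L_t$. Lemma~\ref{lem:gradient} and Corollary~\ref{cor:rounding}(a,b) give
\[
(1-2\delta)L_t\le\ell_t(\rho)+\frac{\|y_t-\rho\|_2^2-\|y_{t+1}-\rho\|_2^2}{2\eta}.
\]
The point $y_t$ does not move in the other rounds, so the sum over $\mathcal U$ telescopes. Since $\|y_1-\rho\|_2^2\le M$,
\[
\alg\le\frac{1}{(1-\delta)(1-2\delta)}\Big(\sum_{t=1}^T\ell_t(\rho)+\frac{zKM}{4\delta^2}\Big).
\]
The leading factor is at most $1/(1-3\eps/7)\le1+\eps\le2$. This gives the claimed bound against $\rho$.

For general losses, we feed the algorithm a random binary scenario. Lay half-open intervals of lengths $g_{t,i}$ side by side, starting at $0$. Draw $\theta_t$ uniformly from $[0,1)$, and declare $i$ a winner if its interval meets $\theta_t+\mathbb Z$. There are at most $z$ winners, and $i$ is one with probability $g_{t,i}$. As $\theta_t$ is independent of $a_t$, the expected losses of the algorithm and of every fixed $\rho$ are unchanged. Taking expectations in the binary bound proves the theorem.
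\end{proof}

\subsection{Application to $k$ Actions and Matroid Bases}

Let $r$ be the rank function of a matroid on $[N]$, given by an oracle. The learner now picks a basis of $S_t$ and pays the sum of its losses. A ranking picks the basis found by scanning $S_t$ greedily in its order. The uniform matroid corresponds to choosing $k$ actions.

\begin{corollary}[Matroid bases, full information]
In time $N^{O(z/\eps)}$ per round one can guarantee $\alg\le(1+\eps)\opt+2\sqrt{zMT}$.
\end{corollary}

\begin{proof}
Redefine $Y$ so that each $y(\cdot|A)$ lies in the base polytope of the matroid restricted to $A$, and keep~\eqref{eq:regular}. A ranking $\rho$ takes $i$ from $A$ exactly when the earlier elements of $A$ do not span $i$. Its indicator vectors therefore satisfy~\eqref{eq:regular}. The proof of Lemma~\ref{lem:stable} uses only nonnegativity and~\eqref{eq:regular}, so stable lotteries still exist.

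Draw $D$ from a stable lottery, draw a basis of $D$ with marginals $y_t(\cdot|D)$, and extend it arbitrarily to a basis of $S_t$. The expected loss is at most $L'_t=r(S_t)-\sum_ig_{t,i}q_{t,i}$. Since $\sum_iq_{t,i}\le r(S_t)$, we have $L'_t\ge\sum_i\ell_{t,i}q_{t,i}$.

Put $c_t(y)=r(S_t)+\langle\nabla_t,y\rangle$. Stability gives $c_t(y_t)=L'_t-\sum_ig_{t,i}e_{t,i}\ge(1-\delta)L'_t$. Regularity shows that $c_t(\rho)$ is at most the loss of $\rho$. Take a projected gradient step in every round, with $\eta=\sqrt{M/(zT)}$. Summing Lemma~\ref{lem:gradient} yields $(1-\delta)\alg\le\opt+\sqrt{zMT}$.
\end{proof}

\section{Bandit Setting}\label{sec:bandit}

With bandit feedback we must estimate $c_t$, which involves the gains of actions outside the committee. The gain of such an action $i$ has weight only $e_{t,i}$ in $c_t(y_t)$, so it suffices to explore $i$ with probability proportional to $e_{t,i}$. By Corollary~\ref{cor:rounding}(c), this exploration costs only a small fraction of the loss we already suffer.

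\begin{theorem}\label{thm:bandit}
With bandit feedback, Algorithm~\ref{algo:bandit} runs in time $N^{O(z/\eps)}$ per round and satisfies
\[
\alg\le(1+\eps)\optreg+2+\frac{14\,KM\ln T}{\eps}.
\]
\end{theorem}

For positive vectors $x$ and $y$, let
\[
B(x,y)=\sum_{j=1}^M\Big(\frac{x_j}{y_j}-1-\ln\frac{x_j}{y_j}\Big)\ge0
\]
be the Bregman divergence of the log-barrier. We set $B(x,y)=\infty$ if $x$ has a zero coordinate. Let $u(i|A)=1/|A|$ be the uniform rule, which is regular.

\medskip
\begin{algorithm}[H]
\caption{Bandit feedback}\label{algo:bandit}
Set $y_1=u$ and $\eta=\delta/K$\;
\For{each round $t$}{
Observe $S_t$ and compute a stable lottery for $(y_t,S_t)$\;
Let $\nu_t=\frac1K\sum_{i\in S_t}e_{t,i}$ and $p_{t,i}=(1-\nu_t)q_{t,i}+e_{t,i}/K$\;
Play $a\sim p_t$ and observe $\ell_{t,a}$\;
Form the linear function $\hat c_t(x)=\big(\ell_{t,a}\,q_{t,a}(x)-g_{t,a}\,e_{t,a}(x)\big)/p_{t,a}$\;
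$y_{t+1}\leftarrow\operatorname{argmin}_{x\in Y}\ \eta\,\hat c_t(x)+B(x,y_t)$\;
}
\end{algorithm}
\medskip

We need the standard one-step bound for the log-barrier. Its proof is in Appendix~\ref{apn:bandit}.

\begin{lemma}\label{lem:barrier}
Let $y\in Y$ be positive, and let $v\in\mathbb R^M$ satisfy $\sum_j|v_j|y_j\le s\le1/(2\eta)$. Let $y^+$ minimize $\eta\langle v,x\rangle+B(x,y)$ over $x\in Y$. Then $y^+$ is positive, and every positive $x\in Y$ satisfies
\[
\langle v,y-x\rangle\le\frac{B(x,y)-B(x,y^+)}{\eta}+\eta s^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Write $\E_t$ for expectation given the first $t-1$ rounds. By Corollary~\ref{cor:rounding}(c), $\nu_t\le\delta L_t\le1/7$. Hence $p_t$ is a distribution, and
\begin{equation}\label{eq:play}
\E_t[\ell_{t,a_t}]\le L_t+\nu_t\le(1+\delta)L_t .
\end{equation}
Since $K\ge2$ and $y_t$ is positive, $p_{t,i}\ge(q_{t,i}+e_{t,i})/K>0$ for all $i\in S_t$. Therefore $\E_t[\hat c_t(x)]=c_t(x)$ for every $x\in Y$.

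The functions $q_{t,a}(\cdot)$ and $e_{t,a}(\cdot)$ have nonnegative coefficients. So the coefficient vector $v$ of $\hat c_t$ satisfies
\[
\sum_j|v_j|\,y_{t,j}\le s_t:=\frac{\ell_{t,a}\,q_{t,a}+g_{t,a}\,e_{t,a}}{p_{t,a}}\le K .
\]
Thus $\eta s_t\le\delta\le1/2$ and $\eta s_t^2\le\delta s_t$. By Corollary~\ref{cor:rounding}(a),
\[
\E_t[s_t]=L_t+\sum_ig_{t,i}e_{t,i}\le2L_t .
\]

Let $\rho$ attain $\optreg$, and put $x=(1-1/T)\rho+u/T$. This rule is regular, so Corollary~\ref{cor:rounding}(b) gives $\sum_tc_t(x)\le\optreg+1$. Every coordinate has $x_j/u_j\ge1/T$, and for each set $A$ the terms $x(i|A)/u(i|A)-1$ sum to zero. Hence $B(x,u)\le M\ln T$.

We now sum Lemma~\ref{lem:barrier} over the rounds, take expectations and use $c_t(y_t)\ge(1-\delta)L_t$:
\[
(1-\delta)\,\E\sum_tL_t\le\optreg+1+\frac{KM\ln T}{\delta}+2\delta\,\E\sum_tL_t .
\]
Together with~\eqref{eq:play}, this gives
\[
\alg\le\frac{1+\delta}{1-3\delta}\Big(\optreg+1+\frac{KM\ln T}{\delta}\Big).
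\]
The leading factor equals $1+4\eps/(7-3\eps)\le1+\eps\le2$.
\end{proof}

\begin{corollary}[Competing against rankings]
For all constants $z$ and $\eps>0$, there are polynomial-time $(1+\eps)$-approximate no regret algorithms for sleeping experts and for sleeping bandits with at most $z$ winners per round.
\end{corollary}

\section{Lower Bounds for the Two Benchmarks}\label{sec:lower}

Both bounds in this section use binary losses and hold with full information.

\subsection{Competing with Rankings}

We use the following assumption on Goldreich's generator~\cite{Gol00}, in the form stated by Daniely and Vardi~\cite{DV21}, who applied it to many other learning problems.

\begin{assumption}[Local pseudorandom generators]\label{as:prg}
For every constant $s>1$ there are a constant $h$ and a predicate $P:\{0,1\}^h\to\{0,1\}$ with the following property. Let $x\in\{0,1\}^n$ be uniform, and let $I_1,\dots,I_{n^s}$ be independent uniform $h$-tuples of distinct indices in $[n]$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(x_{I_t})$ from independent uniform bits with advantage more than $1/3$, for large $n$.
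\end{assumption}

\begin{theorem}\label{thm:prg}
Under Assumption~\ref{as:prg}, for all constants $a,\kappa>0$ there is an $\eps>0$ such that no polynomial-time algorithm guarantees
\[
\alg\le(1+\eps)\opt+O(N^aT^{1-\kappa}),
\]
even when every round has exactly one winner.
\end{theorem}

\begin{proof}
Take an integer $s>\max\{1,a/\kappa\}$, and let $h$ and $P$ be as in the assumption. The predicate is not constant. Complementing it if necessary, we may assume that it equals $1$ on at most half of its inputs. Fix $\sigma$ with $P(\sigma)=1$, and let $\gamma=2^{-h}/h$ and $\eps=\gamma/4$. Suppose that an algorithm with the stated guarantee exists.

Given tuples $I_t$ and bits $\beta_t$, we build $T=n^s$ rounds. The actions are the pairs in $[h]\times[n]$ and one extra action $\star$, so $N=hn+1$. If $I_t=(i_1,\dots,i_h)$, the awake actions are $(1,i_1),\dots,(h,i_h)$ and $\star$, so $K=h+1$. The winner is $\star$ with probability $2\beta_t/K$. Otherwise it is uniform among the other $h$ awake actions.

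\emph{Uniform bits.} The winner is uniform on $S_t$, independently of everything the learner has seen. The learner's average loss therefore has mean $1-1/K$ and variance at most $1/T$.

\emph{Pseudorandom bits.} Consider a ranking that lists the pairs $(j,i)$ with $x_i\ne\sigma_j$, then $\star$, then the remaining pairs. It plays $\star$ exactly when $x_{I_t}=\sigma$, and in that case $\beta_t=1$. If $x_{I_t}$ were uniform, its expected gain would be
\[
\E\Big[\frac{1-2\beta_t/K}{h}\Big]+2^{-h}\Big(\frac2K-\frac{1-2/K}{h}\Big)\ge\frac1K+\gamma .
\]
With probability $1-o(1)$ the seed $x$ has $n/2\pm o(n)$ ones. Given such a seed, the rounds are independent and $x_{I_t}$ is within $o(1)$ of uniform in total variation. So with probability $1-o(1)$, the sequence has $\opt/T\le1-1/K-\gamma+o(1)$. Since $N^aT^{-\kappa}=o(1)$, the learner's expected average loss on any such sequence is at most $1-1/K-\gamma/2$ for large $n$.

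Run $n$ independent copies of the learner on the same sequence, and average their average losses. With uniform bits, the result has mean $1-1/K$ and variance at most $1/T$. With pseudorandom bits, Hoeffding's inequality shows that it is at most $1-1/K-\gamma/2+o(1)$ with probability $1-o(1)$. Comparing it with $1-1/K-\gamma/4$ distinguishes the two cases with advantage $1-o(1)$, a contradiction.
\end{proof}

\subsection{Competing with Regular Rules}

For the regular benchmark, the exponent in Theorems~\ref{thm:full} and~\ref{thm:bandit} is optimal up to a constant factor, regardless of running time.

\begin{theorem}\label{thm:regular}
Let $z\ge1$, $0<\eps\le1/48$ and $K=4\lfloor z/(24\eps)\rfloor$. For a prime $Q\ge K$, let $N=KQ$ and $T=Q^{K/2+1}$. For every algorithm there is a sequence of $T$ rounds, with $z$ winners each, on which
\[
\alg\ge(1+\eps)\optreg+\eps\,(N/K)^{K/2+1}.
\]
For fixed $z$ and $\eps$, the last term is $N^{\Omega(z/\eps)}$ as $N\to\infty$.
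\end{theorem}

\begin{proof}
Note that $8z\le K\le z/(6\eps)$. Identify $[K]$ with $K$ elements of the field $\mathbb F_Q$, and let the actions be $[K]\times\mathbb F_Q$. There is one round for each polynomial $f$ of degree at most $K/2$. Its awake set is $S_f=\{(j,f(j)):j\in[K]\}$, and its winners form an independent uniform $z$-subset of $S_f$. Every algorithm has expected gain $z/K$ per round.

Two of the sets $S_f$ share at most $K/2$ actions. Hence a set $A$ with $|A|\le K$ has $|A\cap S_f|>3K/4$ for at most one $f$. Order each $S_f$ with its winners first. If $A$ has such an $f$, let $C(A)$ be obtained from $A$ by deleting all but the first $3K/4$ elements of $A\cap S_f$. Otherwise let $C(A)=A$. Let $\rho(\cdot|A)$ be uniform on $C(A)$.

We check that $\rho$ is regular. Let $A'\subseteq A$. If $A$ has no such $f$, then neither does $A'$, and~\eqref{eq:regular} is clear. Otherwise $C(A)$ and $C(A')$ both arise by truncating with respect to the same $f$, where the truncation of $A'$ may delete nothing. Then $C(A)\cap A'\subseteq C(A')$. Moreover $|C(A)|=|A\setminus S_f|+\min\{3K/4,|A\cap S_f|\}$, and likewise for $A'$, so $|C(A')|\le|C(A)|$. These two facts give~\eqref{eq:regular}.

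The rule $\rho$ gains $4z/(3K)$ in every round. The expectation of $\alg-(1+\eps)\optreg$ is therefore at least $T\big(z/(3K)-\eps\big)\ge\eps T$. Some choice of the winners attains this bound.
\end{proof}

\begin{thebibliography}{NGWSB21}

\bibitem[BM60]{BM60} H.~D. Block and J.~Marschak. Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}, Stanford University Press, 1960.

\bibitem[CJMW20]{CJMW20} Y.~Cheng, Z.~Jiang, K.~Munagala and K.~Wang. Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 2020.

\bibitem[DV21]{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[EWLK21]{EWLK21} E.~Emamjomeh-Zadeh, C.-Y. Wei, H.~Luo and D.~Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. In \emph{ALT}, 2021.

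\bibitem[FLLST16]{FLLST16} D.~J. Foster, Z.~Li, T.~Lykouris, K.~Sridharan and \'E.~Tardos. Learning in games: Robustness of fast convergence. In \emph{NeurIPS}, 2016.

\bibitem[FSSW97]{FSSW97} Y.~Freund, R.~E. Schapire, Y.~Singer and M.~K. Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.

\bibitem[Gol00]{Gol00} O.~Goldreich. Candidate one-way functions based on expander graphs. \emph{Electronic Colloquium on Computational Complexity}, 2000.

\bibitem[GT22]{GT22} E.~Gergatsouli and C.~Tzamos. Online learning for min sum set cover and Pandora's box. In \emph{ICML}, 2022.

\bibitem[GW01]{GW01} B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 2001.

\bibitem[KKL09]{KKL09} S.~M. Kakade, A.~T. Kalai and K.~Ligett. Playing games with approximation algorithms. \emph{SIAM Journal on Computing}, 2009.

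\bibitem[KLP16]{KLP16} S.~Kale, C.~Lee and D.~P\'al. Hardness of online sleeping combinatorial optimization problems. In \emph{NeurIPS}, 2016.

\bibitem[KMB09]{KMB09} V.~Kanade, H.~B. McMahan and B.~Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. In \emph{AISTATS}, 2009.

\bibitem[KNS10]{KNS10} R.~Kleinberg, A.~Niculescu-Mizil and Y.~Sharma. Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 2010.

\bibitem[KS14]{KS14} V.~Kanade and T.~Steinke. Learning hurdles for sleeping experts. \emph{ACM Transactions on Computation Theory}, 2014.

\bibitem[NGWSB21]{NGWSB21} R.~Niazadeh, N.~Golrezaei, J.~Wang, F.~Susan and A.~Badanidiyuru. Online learning via offline greedy algorithms: Applications in market design and optimization. In \emph{EC}, 2021.

\bibitem[NV14]{NV14} G.~Neu and M.~Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. In \emph{NeurIPS}, 2014.

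\bibitem[Zin03]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\newpage
\appendix

\section{Proofs from Section~\ref{sec:bandit}}\label{apn:bandit}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
The objective is finite at $y$ and tends to infinity as any coordinate tends to zero. Since $Y$ is compact, a minimizer $y^+$ exists and is positive. First-order optimality gives
\[
\eta\langle v,y^+-x\rangle\le\sum_j\Big(\frac1{y_j}-\frac1{y_j^+}\Big)(x_j-y_j^+)=B(x,y)-B(x,y^+)-B(y^+,y).
\]
Put $a_j=\eta v_jy_j\in[-\frac12,\frac12]$ and $r_j=y_j^+/y_j$. Then
\[
\eta\langle v,y-y^+\rangle-B(y^+,y)=\sum_j\big((1+a_j)(1-r_j)+\ln r_j\big).
\]
The $j$-th term is largest at $r_j=1/(1+a_j)$, where it equals $a_j-\ln(1+a_j)\le a_j^2$. Also $\sum_ja_j^2\le(\sum_j|a_j|)^2\le\eta^2s^2$. Adding the two displays and dividing by $\eta$ proves the lemma.
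\end{proof}

\section{Rounding by a Stable Lottery}\label{apn:rounding}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
If $|S|\le b$, always choose $D=S$. Then $e(y)=0$ and~\eqref{eq:stable} holds. Assume from now on that $|S|>b$, and let $\mathcal W=\{w\in[0,1]^S:\sum_iw_i\le b\}$.

The difference between the two sides of~\eqref{eq:stable} is linear in $\lambda$ and affine in $w$, and both variables range over polytopes. By the minimax theorem, it suffices to find a lottery that satisfies~\eqref{eq:stable} for one given $w\in\mathcal W$.

\paragraph{The lottery.} Let $H$ consist of $b$ actions of largest weight $w_i$, and let $W=\sum_{i\notin H}w_i$. For any $i\notin H$, the set $H$ has weight at least $bw_i$. The total weight is at most $b$, so
\begin{equation}\label{eq:light}
W\le b\,(1-w_i)\qquad\text{for all } i\in S\setminus H .
\end{equation}
If $W=0$, the committee $D=H$ makes the left side of~\eqref{eq:stable} zero, and we are done.

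Otherwise let $m=\lceil b/\delta\rceil$. Draw $X_0,X_1,\dots,X_m$ independently from $S\setminus H$, taking $i$ with probability $w_i/W$. Set
\[
D=H\cup\{X_1,\dots,X_m\},\qquad U=D\cup\{X_0\},
\]
and let $\lambda$ be the distribution of $D$. Both sets lie in $S$, with $|D|\le d$ and $|U|\le d+1$, so $y$ is defined on them.

\paragraph{The actions left outside.} Let $J_j$ be the indicator that $X_j$ differs from all the other $m$ samples. Since $X_0\notin H$, we have $J_0=1$ exactly when $X_0\notin D$. Actions of $H$ are never left out, and $X_0$ is independent of $D$. Hence
\[
\sum_{i\in S}w_i\,e_i(y)=W\cdot\E\big[J_0\,y(X_0|U)\big].
\]
The set $U$ is a symmetric function of the $m+1$ samples, so $\E[J_j\,y(X_j|U)]$ is the same for every $j$. Therefore
\begin{align*}
\sum_{i\in S}w_i\,e_i(y)
&=\frac Wm\,\E\sum_{j=1}^mJ_j\,y(X_j|U)\\
&\le\frac Wm\,\E\sum_{j=1}^mJ_j\,y(X_j|D) &&\text{by regularity, as } X_j\in D\subseteq U\\
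&\le\frac Wm\,\E\sum_{i\in D\setminus H}y(i|D) &&\text{since the } X_j \text{ with } J_j=1 \text{ are distinct}\\
&=\frac Wm\sum_{i\notin H}q_i(y)\\
&\le\frac bm\sum_{i\notin H}(1-w_i)\,q_i(y) &&\text{by~\eqref{eq:light}.}
\end{align*}
Since $b/m\le\delta$, this proves~\eqref{eq:stable} for $w$. Hence a stable lottery exists.

\paragraph{Computation.} The vertices of $\mathcal W$ are the indicator vectors of the subsets of $S$ of size at most $b$, and it suffices to impose~\eqref{eq:stable} at these vertices. This is a linear feasibility problem in $\lambda$ with at most $(K+1)^d$ variables and at most $(K+1)^b$ stability constraints. It involves $y$ and $S$, but not the losses.
\end{proof}

\end{document}
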